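# Strategic Filtering without Pseudo-Dimension: VC Dimension Suffices for Convex Content Moderators

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that moderates strategic users must estimate, from offline data, how much distortion a filter prevents and how much speech it restricts. Ahmadi, Blum, Xu and Yao bounded the required sample size by the VC dimension $v$ of the filter class plus the pseudo-dimension of an induced real-valued class. The latter can be infinite even when $v=1$. We remove it from the bound.

If the benign regions in $\mathbb R^d$ share a ball whose radius is a constant fraction of the radius of the feature space, then $O(v\log^3(2d)/\varepsilon^2)$ samples suffice. If each region has its own such ball, $O(d/\varepsilon^2)$ further samples suffice and are sometimes necessary. For arbitrary convex regions in a fixed dimension $d\neq4$, the worst-case sample complexity has order $v/\varepsilon^2+\varepsilon^{-(d-2)}$. For filters made of $m$ linear rules on a domain of polynomially bounded radius, we replace a bound doubly exponential in $m$ by $O(md\log(2m)/\varepsilon^2)$, which is optimal for $d\ge4$. We also show that the best linear filter for $n$ users is hard to approximate within $n^{1-\gamma}$.

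## 1 Introduction

Users of a social platform gain attention by adapting their posts to a trend, and a moderation rule limits how far they can go. A strict rule keeps posts closer to what their authors meant, but it also restricts expression. Ahmadi et al. [1] model this conflict as a constrained optimization problem over filters with convex benign regions. Their generalization theorem shows that the problem can be solved from samples if two quantities are finite: the VC dimension of the filters, and the pseudo-dimension of the functions measuring the distortion that each filter prevents.

The second quantity depends on the users' best responses, so it has to be bounded anew for each filter class. For intersections of $m$ halfspaces, the bound in [1] is $\tilde O(d^{m+1}3^{2^m})$. We ask whether the complexity of the filters alone controls generalization. In general strategic classification it does not [9]. In the model of [1] it does, and we determine the resulting rates.

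### 1.1 Our Results and Contributions

**Generalization from VC dimension alone.** Theorem 1 gives the conclusion of [1, Theorem 1] for every class of convex moderators of finite VC dimension. When the benign regions share a large ball, the ambient dimension enters only through logarithms. The theorem covers classes for which the earlier bound is infinite (Proposition 1).

**Matching lower bounds.** Theorem 2 shows that the bounds for regions containing large balls are optimal up to a factor $\log^3 d$. The bound for arbitrary regions has the optimal order in every fixed dimension except $d=4$, where a factor $\log^2(1/\varepsilon)$ remains.

**Piecewise linear moderators.** Proposition 2 gives the optimal sample complexity for $m$ linear rules when $d\ge4$ and the radius of the feature space is polynomial in $m$.

**Hardness of approximation.** Theorem 3 complements the exact NP-hardness result of [1] with a nearly linear inapproximability factor.

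### 1.2 Related Work

**Strategic learning.** Strategic classification was introduced by Hardt et al. [13], and Sundaram et al. [21] studied its PAC theory. Filmus et al. [9] show that strategic responses can make a class of VC dimension one unlearnable. They recover learnability for classes definable by real formulas, with bounds that depend on the formulas. Our upper bounds use convexity and need no parametrization. For a single linear rule, the sign-pattern method of Goldberg and Jerrum [11] already gives pseudo-dimension $O(d)$, and we claim nothing new in that case.

**Robust learning.** Montasser et al. [20] showed that finite VC dimension does not give uniform convergence of robust losses. Our lower bounds adapt their device of giving each hypothesis a private part of the space. Recent work obtains VC-type rates for robust classification with improper learners [12, 19], which does not yield uniform convergence. The closest positive results are for tolerant robust learning [2, 4]. They use a volume argument and pay the product $vd$, and our Lemma 2 follows the same idea. Our main new step, Lemma 3, avoids this product.

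**Convex optimization.** Lemma 3 uses known optimization tools: subgradients from membership information and gauge functions [17, 18], spherical smoothing [10], and the subgradient method for strongly convex objectives [16]. We use them to bound a covering number. The count proceeds stage by stage, as in capacity bounds for neural networks [3].

## 2 Problem Setting

We follow [1]. Write $B(z,r)$ for a closed Euclidean ball, $B_r=B(0,r)$, and $P_K$ for the projection onto a nonempty closed convex set $K$.

**User representation:** A user is a pair $u=(x,c)$. Her intended content $x$ lies in a compact convex set $\mathcal X\subset\mathbb R^d$, and $c>0$ is her manipulation cost. Given the trend $e$, her *ideal point* is $y=x+e/(2c)$. The bound in [1] involves the range $H=\sup\|e/(2c)\|^2$ of the distortion. We choose the unit of length so that $H=1$. We also fix $\rho\ge1$ with $\mathcal X\subseteq B_{\rho-1}$.

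**Content moderator:** We identify a moderator with its benign region, a closed convex set $K\subseteq\mathbb R^d$. A class $\mathcal F$ of moderators is a family of such sets. We assume the usual measurability of suprema over $\mathcal F$.

**User's strategic response:** We adopt the response rule of [1, Proposition 1]: a user with $x\in K$ publishes $p=P_K(y)$. The projection is characterized by $\langle y-p,z-p\rangle\le0$ for all $z\in K$. Taking $z=x$ gives

$$\|p-x\|^2\le\langle y-x,p-x\rangle,\qquad \|p-x\|\le\|y-x\|\le1,\qquad \|y-p\|\le 1. \tag{1}$$

## 3 Social Distortion, Freedom of Speech, and Sample Complexity

The *distortion mitigation* of $K$ on a user is

$$h_K(u)=\mathbb I[x\in K]\,\big(\|y-x\|^2-\|P_K(y)-x\|^2\big)\in[0,1].$$

Her speech is restricted if $y\notin K$. For a user distribution $\mathcal U$, the platform wants to solve

$$\max_{K\in\mathcal F}\ \mathbb E_{\mathcal U}[h_K]\quad\text{subject to}\quad \Pr_{\mathcal U}[y\notin K]\le\theta. \tag{2}$$

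**Definition 1.** The sample complexity $n_{\mathcal F}(\varepsilon,\delta)$ is the least $n_0$ such that the following holds for every $\mathcal U$ and every i.i.d. sample of size $n\ge n_0$. With probability at least $1-\delta$, for all $K\in\mathcal F$, the empirical means of $h_K$ and of $\mathbb I[y\notin K]$ are within $\varepsilon$ of their expectations.

On this event, solving the empirical problem with budget $\theta+\varepsilon$ loses at most $2\varepsilon$ in the objective of (2) and exceeds its budget by at most $2\varepsilon$. With $\mathcal H_{\mathcal F}=\{h_K:K\in\mathcal F\}$, Theorem 1 of [1] states that

$$n_{\mathcal F}(\varepsilon,\delta)=O\!\left(\frac{\mathrm{PDim}(\mathcal H_{\mathcal F})+\mathrm{VCDim}(\mathcal F)+\log(1/\delta)}{\varepsilon^2}\right). \tag{3}$$

Here $\mathrm{PDim}$ is the largest number of users on which, for suitable thresholds, the class realizes every above/below pattern.

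## 4 Learnability of Convex Content Moderators

The rates depend on whether benign regions can be very thin.

**Definition 2.** Let $\kappa\ge2$. A class $\mathcal F$ is *$\kappa$-thick* if, for every $K\in\mathcal F$ that meets $\mathcal X$, the set $K\cap B_\rho$ contains a ball of radius $\rho/\kappa$. It has a *common ball* if one ball works for all these $K$.

A common ball means that some neutral content, and everything close to it, is never filtered. Throughout, $C$, $c_0$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, while $C_{d,\rho}$ depends only on $d$ and $\rho$. Their values may change from line to line.

**Theorem 1.** *Let $\mathcal F$ be a class of convex moderators with $\mathrm{VCDim}(\mathcal F)\le v$, where $v\geq1$, and let $\varepsilon,\delta\in(0,1/2)$.*

*(a) If $\mathcal F$ is $\kappa$-thick with a common ball, then*
$$n_{\mathcal F}(\varepsilon,\delta)=O\!\left(\frac{\kappa^2v\log^3(d\kappa)+\log(1/\delta)}{\varepsilon^2}\right).$$

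*(b) If $\mathcal F$ is $\kappa$-thick, then*
$$n_{\mathcal F}(\varepsilon,\delta)=O\!\left(\frac{\min\{\kappa^2v\log^3(d\kappa)+d\log\kappa,\ vd\log\kappa\}+\log(1/\delta)}{\varepsilon^2}\right).$$

*(c) With no further assumption,*
$$n_{\mathcal F}(\varepsilon,\delta)\le C\,\frac{v+\log(1/\delta)}{\varepsilon^2}+C_{d,\rho}\cdot\begin{cases}\varepsilon^{-2},&d\le3,\\ \varepsilon^{-2}\log^2(1/\varepsilon),&d=4,\\ \varepsilon^{-(d-2)},&d\ge5.\end{cases}$$

The next theorem shows that the three regimes really differ.

**Theorem 2.** *Let $\mathcal X=B_5$, $\rho=6$ and $\|e\|=1$, and let all costs equal $1/2$. The following hold for all $\varepsilon,\delta$ below an absolute constant.*

*(a) For $d\ge2$ and $v\ge1$, some $6$-thick class with a common ball and VC dimension $v$ has $n_{\mathcal F}=\Omega((v+\log(1/\delta))/\varepsilon^2)$.*

*(b) For $d\ge6$, some $150$-thick class of VC dimension one has $n_{\mathcal F}=\Omega(d/\varepsilon^2)$.*

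*(c) For $d\ge3$, some class of VC dimension one has $n_{\mathcal F}\ge(c_0/\varepsilon)^{d-2}$. For each $\varepsilon$ it has a subclass on which any algorithm needs this many samples to output, with probability above $6/7$, a member that is $\varepsilon$-optimal for (2) with $\theta=1$.*

In this setting, for fixed $d\ge2$ with $d\ne4$, the worst case over classes of VC dimension at most $v$ is therefore

$$\Theta_d\!\left(\frac{v+\log(1/\delta)}{\varepsilon^2}+\frac1{\varepsilon^{d-2}}\right).$$

No part of Theorem 1 can be obtained by estimating the pseudo-dimension in (3).

**Proposition 1.** *There is a class of convex moderators in $\mathbb R^2$, all containing $B_{1/3}$, with $\mathrm{VCDim}(\mathcal F)=1$ and $\mathrm{PDim}(\mathcal H_{\mathcal F})=\infty$.*

For this class, (3) is infinite and Theorem 1 gives $O(\log(1/\delta)/\varepsilon^2)$. Our approach also sharpens the piecewise linear case of [1, Proposition 3], with no thickness assumption.

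**Proposition 2.** *If $\mathcal F$ consists of all intersections of at most $m$ closed halfspaces, then*
$$n_{\mathcal F}(\varepsilon,\delta)=O\!\left(\frac{md\log(2m\rho)+\log(1/\delta)}{\varepsilon^2}\right).$$
*For small $\varepsilon,\delta$, this is optimal up to a constant factor when $d\ge4$, $\rho\le(2m)^{O(1)}$ and $\mathcal X$ has nonempty interior.*

By comparison, a sign-pattern count as in [11] enumerates the possible sets of active constraints. Up to logarithms, this costs an extra factor $\min\{m,d\}$.

The proofs are in Appendix B. All the upper bounds come from covering the response maps $y\mapsto P_K(y)$. For Theorem 1(a), we compute the responses of all users at once by a subgradient method. One step depends on $K$ only through membership probabilities under a single distribution. Haussler's theorem then describes that step, for all users together, with $O(v\log(d\kappa/\alpha))$ bits. Accuracy $\alpha$ takes $O(\kappa^2/\alpha^2)$ steps, and at this rate chaining loses only logarithms.

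For Theorem 1(c), a region either contains a small ball or lies close to a hyperplane. Regions of the first kind are controlled by $v$. Regions of the second kind are controlled by the entropy of convex sets in dimension $d-1$, which produces the exponent $d-2$.

## 5 Approximability of Optimal Linear Moderators

Theorem 2 of [1] proves NP-hardness of solving exactly a version of the empirical problem with a slack parameter and box-normalized weights. For the original objective, even rough approximation is hard.

**Theorem 3.** *Fix $\gamma\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm, given $n$ users, finds a halfspace $K$ with $\sum_i h_K(u_i)$ within a factor $n^{1-\gamma}$ of the maximum. This holds even with equal costs and no freedom of speech constraint.*

Without the constraint, a factor $n$ is easy: take the halfspace with normal $e$ whose boundary passes through a user of smallest cost. So the exponent cannot be improved in that case. The proof, in Appendix C, is a reduction from a result of Feige and Reichman [8]. Like the reduction in [1], it encodes linear equations as users on the decision boundary.

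## 6 Conclusion

For convex moderators, finite VC dimension is enough to learn the trade-off between distortion and free speech. The cost of the ambient dimension is at most polylogarithmic with a large common ball, linear for thick regions, and exponential in general. We have not determined the best dependence on $\kappa$, whether Theorem 1(a) needs any dependence on $d$, or the logarithmic factor at $d=4$.

# Appendix

## A Standard Tools

**(F1) Haussler [14].** Let $\mathcal F$ have VC dimension at most $v$, let $\nu$ be a probability measure, and let $0<\eta\le1$. There is a subfamily of size at most $(30/\eta)^v$ such that every $K\in\mathcal F$ has a member $K'$ of it with $\nu(K\triangle K')\le\eta$. We call it an *$\eta$-cover for $\nu$*.

**(F2) Dudley's bound with bounded differences [22, Chapters 4–5].** Suppose a class of $[0,1]$-valued functions has $L^2(\mu)$ covering numbers at most $N(\alpha)$ for every finitely supported probability measure $\mu$. For $\beta\in(0,1)$, with probability at least $1-\delta$, all its empirical means on $n$ samples have error at most
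$$C\Big(\beta+n^{-1/2}\int_\beta^1\sqrt{\log N(\alpha)}\,d\alpha+\sqrt{\log(2/\delta)/n}\Big).$$

**(F3) John [15].** A convex body in $\mathbb R^k$ contains an ellipsoid whose dilation by $k$ about its center contains the body.

**(F4) Bronshtein [5].** For $0<\eta\le1$, the nonempty compact convex subsets of a ball of radius $\rho$ in $\mathbb R^k$ have a Hausdorff $\eta$-net of logarithmic size at most $C_{k,\rho}\,\eta^{-\max\{k-1,1\}/2}$. The cases $k\le1$ are elementary.

**(F5) See [6].** For small $\varepsilon,\delta$, estimating the probabilities of all subsets of $k\ge2$ points within $\varepsilon$, with confidence $1-\delta$, takes $\Omega((k+\log(1/\delta))/\varepsilon^2)$ samples.

We also use the standard stability of projections. Let $K,K'$ be closed convex sets at Hausdorff distance at most $\eta\le1$, and let $\operatorname{dist}(y,K)\le1$. For $p=P_K(y)$ and $q=P_{K'}(y)$ we have $\langle y-p,q-p\rangle\le\eta\|y-p\|$ and $\langle y-q,p-q\rangle\le\eta\|y-q\|$. Adding these gives

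$$\|P_K(y)-P_{K'}(y)\|^2\le3\eta. \tag{4}$$

## B Omitted Proofs in Section 4

### B.1 Lemmas used in the proof of Theorem 1

For $0<\alpha\le1$, let $M(\alpha)$ be the least positive integer with the following property. For every finitely supported distribution $\mu$ on users, there is a family of at most $M(\alpha)$ maps from users to $\mathbb R^d$ such that each $K\in\mathcal F$ has a map $Z$ in the family with

$$\mathbb E_\mu\Big[\mathbb I[x\in K]\,\min\{1,\|Z(u)-P_K(y)\|^2\}\Big]\le\alpha^2. \tag{5}$$

Regions that miss $\mathcal X$ satisfy (5) trivially, so we discard them when bounding $M$. By (1), replacing $K$ with $K\cap B_\rho$ does not change (5), and it does not increase the VC dimension. In Lemmas 2–4 we therefore assume that all regions are nonempty and lie in $B_\rho$.

**Lemma 1.** *With $J=\int_{c_0\varepsilon}^1\sqrt{\log M(\alpha)}\,d\alpha$, we have $n_{\mathcal F}(\varepsilon,\delta)\le C(J^2+v+\log(1/\delta))/\varepsilon^2$.*

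*Proof.* Put $\phi_u(z)=\|y-x\|^2-\min\{\|z-x\|,\|y-x\|\}^2$. This function is $2$-Lipschitz with values in $[0,1]$. By (1), $h_K(u)=\mathbb I[x\in K]\,\phi_u(P_K(y))$.

Given $\mu$ and $K$, choose $Z$ as in (5), and choose $K'$ from an $\alpha^2$-cover for the law of $x$. Then $\mathbb I[x\in K']\,\phi_u(Z(u))$ is within $3\alpha$ of $h_K$ in $L^2(\mu)$. Hence the covering numbers of $\mathcal H_{\mathcal F}$ satisfy $N(3\alpha)\le M(\alpha)(30/\alpha^2)^v$. The functions $\mathbb I[y\notin K]$ have covering numbers at most $(30/\alpha^2)^v$. Apply (F2) to both classes, with $\beta$ a small multiple of $\varepsilon$. ∎

**Lemma 2.** *If $\mathcal F$ is $\kappa$-thick, then $\log M(\alpha)\le Cvd\log(\kappa/\alpha)$.*

*Proof.* Call a user *bad* for $K,K'\in\mathcal F$ if $x\in K\cap K'$ and the points $p=P_K(y)$ and $q=P_{K'}(y)$ satisfy $\|p-q\|>\alpha$. Take a bad user, and assume by symmetry that $\|y-p\|\le\|y-q\|$. Then
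$$\langle y-q,p-q\rangle=\tfrac12\big(\|y-q\|^2+\|p-q\|^2-\|y-p\|^2\big)\ge\alpha^2/2.$$
Since $K'\subseteq\{z:\langle y-q,z-q\rangle\le0\}$ and $\|y-q\|\le1$, we get $\operatorname{dist}(p,K')\ge\alpha^2/2$.

Take a ball of radius $\rho/\kappa$ in $K$ and shrink it towards $p$ by the factor $\alpha^2/(8\rho)$. The result is a ball of radius $\alpha^2/(8\kappa)$ inside $K\cap B(p,\alpha^2/4)$. It misses $K'$ and lies in $B(x,2)$. So $K\triangle K'$ occupies at least a fraction $\lambda=(\alpha^2/(16\kappa))^d$ of the volume of $B(x,2)$.

Define $\nu$ by drawing a user from $\mu$ and returning, with equal probability, either $x$ or a uniform point of $B(x,2)$. If $\nu(K\triangle K')\le\alpha^2\lambda/2$, then the bad users have mass at most $\alpha^2$, and so do the users with $x\in K\triangle K'$. For $Z(u)=P_{K'}(y)$, the left side of (5) is then at most $3\alpha^2$. Apply (F1) and replace $\alpha$ by $\alpha/\sqrt3$. ∎

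**Lemma 3.** *If $\mathcal F$ is $\kappa$-thick with a common ball, then*
$$\log M(\alpha)\le Cv\,\kappa^2\alpha^{-2}\log(d\kappa/\alpha).$$

*Proof.* Let $o$ be the center of the common ball, and set
$$L=2\kappa,\qquad \sigma=\frac{\alpha^2}{4L},\qquad \beta=\frac{\alpha^2}{8},\qquad \eta=\Big(\frac{\beta\sigma}{2Ld}\Big)^2,\qquad T=\Big\lceil\frac{8L^2}{\alpha^2}\Big\rceil.$$

**An exact penalty.** Let $G_K(z)=\inf\{\lambda>0:o+(z-o)/\lambda\in K\}$ be the gauge of $K$ about $o$. It is convex and $(\kappa/\rho)$-Lipschitz. Hence
$$\psi_K=2\rho\max\{G_K-1,0\}$$
is convex, $L$-Lipschitz and zero on $K$.

If $G_K(z)>1$, the point $k=o+(z-o)/G_K(z)$ lies in $K$, and $z-k=(G_K(z)-1)(k-o)$. Thus $\psi_K(z)\ge\operatorname{dist}(z,K)$ for all $z$. For a user with $x\in K$ and $p=P_K(y)$, it follows that
$$\langle y-p,z-p\rangle\le\|y-p\|\operatorname{dist}(z,K)\le\psi_K(z)\quad\text{for all }z. \tag{6}$$

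**Gradients from membership.** Let $\omega$ be uniform on the unit sphere, and define
$$g_K(z)=\frac d\sigma\,\mathbb E\big[\min\{\psi_K(z+\sigma\omega),2L\}\,\omega\big].$$
Let $s$ be independent and uniform on $[0,2L]$. The random point
$$W(z)=o+\frac{z+\sigma\omega-o}{1+s/(2\rho)}$$
does not depend on $K$. We have $\psi_K(z+\sigma\omega)>s$ exactly when $W(z)\notin K$. Therefore $g_K(z)=(2Ld/\sigma)\,\mathbb E[\mathbb I[W(z)\notin K]\,\omega]$, and Jensen's inequality gives
$$\|g_K(z)-g_{K'}(z)\|^2\le(2Ld/\sigma)^2\,\Pr[W(z)\in K\triangle K']. \tag{7}$$

Now let $x\in K$ and $z\in B(x,1)$. Since $\psi_K\le2L$ on $B(x,2)$, the truncation in $g_K(z)$ has no effect. By the divergence theorem (see [10]), $g_K(z)=\nabla\bar\psi_K(z)$, where $\bar\psi_K(z)$ is the average of $\psi_K$ over $B(z,\sigma)$.

The function $\bar\psi_K$ is convex and $L$-Lipschitz, and $\psi_K\le\bar\psi_K\le\psi_K+L\sigma$. Thus $\|g_K(z)\|\le L$, and
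$$\langle g_K(z),z-p\rangle\ge\bar\psi_K(z)-\bar\psi_K(p)\ge\psi_K(z)-L\sigma.$$
Together with (6), this yields
$$\langle z-y+g_K(z),\,z-p\rangle\ge\|z-p\|^2-L\sigma. \tag{8}$$

**The family of maps.** Fix $\mu$. For each map $Z$, fix an $\eta$-cover $\mathcal N_Z\subseteq\mathcal F$ for the law of $W(Z(u))$, where $u\sim\mu$. Start from $Z_1(u)=x$. For $t=1,\dots,T$, choose any $K_t\in\mathcal N_{Z_t}$ and put
$$D_t(u)=Z_t(u)-y+g_{K_t}(Z_t(u)),\qquad Z_{t+1}(u)=P_{B(x,1)}\Big(Z_t(u)-\frac{D_t(u)}{t+1}\Big).$$
The map $Z_{T+1}$ is determined by the $T$ choices. So there are at most $(30/\eta)^{vT}$ such maps, and the logarithm of this number obeys the claimed bound.

**Every region is approximated.** Fix $K\in\mathcal F$ and use the seminorm $\|Z\|_K^2=\mathbb E_\mu[\mathbb I[x\in K]\,\|Z(u)\|^2]$. By (7), at each step we can choose $K_t\in\mathcal N_{Z_t}$ with $\|g_{K_t}(Z_t)-g_K(Z_t)\|_K\le\beta$. Since $L\ge4$, this choice gives $\|D_t\|_K\le2+L+\beta\le2L$.

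Write $p(u)=P_K(y)$, $a_t=\|Z_t-p\|_K^2$ and $b=L\sigma+2\beta=\alpha^2/2$. Since $\|Z_t-p\|_K\le2$, inequality (8) and Cauchy–Schwarz give
$$\mathbb E_\mu\big[\mathbb I[x\in K]\,\langle D_t,Z_t-p\rangle\big]\ge a_t-b.$$
When $x\in K$ we have $p(u)\in B(x,1)$, so projecting onto this ball does not increase the distance to $p(u)$. Expanding the square gives
$$a_{t+1}-b\le\frac{t-1}{t+1}(a_t-b)+\frac{4L^2}{(t+1)^2}.$$
Multiply by $t(t+1)$ and sum over $t\le T$. The sum telescopes to $T(T+1)(a_{T+1}-b)\le4L^2T$. Hence $a_{T+1}\le b+4L^2/(T+1)\le\alpha^2$, which implies (5). ∎

**Lemma 4.** *For every class of convex moderators of VC dimension at most $v$,*
$$\log M(\alpha)\le Cvd\log(2d\rho/\alpha)+C_{d,\rho}\,\alpha^{-\max\{d-2,1\}}.$$
*Moreover, $\log M(\alpha)\le C_{d,\rho}$ for $\alpha\ge1/(2d\rho)$.*

*Proof.* Let $\eta=\alpha^2/3$ and $r=\eta/(3d)$. The regions containing a ball of radius $r$ form a $(9d\rho/\alpha^2)$-thick class. Lemma 2 covers them at the cost of the first term.

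Let $K$ be any other region. We claim that it lies within distance $dr=\eta/3$ of a hyperplane meeting $B_\rho$. This is clear if $K$ has empty interior. Otherwise the ellipsoid in (F3) has a semi-axis shorter than $r$, and we take the hyperplane through its center orthogonal to that axis.

Round the unit normal and the offset of this hyperplane. Then $K$ lies within $2\eta/3$ of one of $(C\rho/\eta)^{d+1}$ fixed hyperplanes. Its orthogonal projection onto that hyperplane is convex, is within Hausdorff distance $2\eta/3$ of $K$, and lies in the projection of $B_\rho$. Apply (F4) with $k=d-1$ and accuracy $\eta/3$ in each hyperplane. This approximates all such $K$ within Hausdorff distance $\eta$ by a family of convex sets of logarithmic size at most $C_{d,\rho}\,\alpha^{-\max\{d-2,1\}}$. By (4), the projections onto these sets satisfy (5).

The last assertion follows from (4) and (F4) with $k=d$. ∎

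### B.2 Proof of Theorem 1

*Proof.* By Lemma 1 it suffices to bound $J$. We use the estimate $\int_0^a\sqrt{\log(b/\alpha)}\,d\alpha\le Ca\sqrt{\log(b/a)}$, valid for $b\ge2a$.

(a) Let $a=1/(d\kappa)$. Use Lemma 2 below $a$ and Lemma 3 above it:
$$J\le Ca\sqrt{vd\log(\kappa/a)}+C\kappa\sqrt{v\log(d\kappa/a)}\,\log(1/a)\le C\kappa\sqrt v\,\log^{3/2}(d\kappa).$$

(b) Lemma 2 alone gives $J^2\le Cvd\log\kappa$. For the other bound, take a $\rho/(2\kappa)$-net of $B_\rho$ with at most $(1+4\kappa)^d$ points. Every region contains the ball of radius $\rho/(2\kappa)$ around some net point. So the class splits into that many $2\kappa$-thick subclasses, each with a common ball. This adds $d\log(1+4\kappa)$ to the bound of Lemma 3. The computation in (a) now gives $J^2\le C(\kappa^2v\log^3(d\kappa)+d\log\kappa)$.

(c) Let $a=1/(2d\rho)$. Use the first bound of Lemma 4 below $a$ and the second above it:
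$$J\le Ca\sqrt{vd\log(2d\rho/a)}+C_{d,\rho}\Big(1+\int_{c_0\varepsilon}^1\alpha^{-\max\{d-2,1\}/2}\,d\alpha\Big).$$
The first term is at most $C\sqrt v$. Up to a factor depending on $d$, the integral is at most $1$ for $d\le3$, $\log(1/\varepsilon)$ for $d=4$, and $\varepsilon^{-(d-4)/2}$ for $d\ge5$. ∎

### B.3 Proof of Theorem 2

*Proof.* Here $y=x+e$. In (b) and (c), any two distinct regions will intersect in the same fixed set. Each point then lies in all regions or in at most one, so no two points are shattered.

**(a)** Take distinct points $y_1,\dots,y_v$ of norm $2$, and users $x_i=y_i-e$. For $S\subseteq[v]$, let $K_S=\operatorname{conv}(B_1\cup\{y_i:i\in S\})$. Then $y_i\in K_S$ exactly when $i\in S$. The class has $2^v$ members, so its VC dimension is $v$.

Add a user at $2e$, whose ideal point is never benign. Estimating all the restriction probabilities amounts to estimating the probabilities of all subsets of these $v+1$ users. Now apply (F5).

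**(b)** Let $k=\lfloor d/2\rfloor-1\ge2$. Write $\mathbb R^d=\mathbb R^k\times\mathbb R^{d-k}$, with $e$ in the second factor. In that factor choose $1/2$-separated unit vectors $n_S\perp e$, one for each $S\subseteq[k]$. They exist because the unit ball of $\mathbb R^{d-k-2}$ contains $2^{d-k-2}\ge2^k$ points that are $1/2$-separated, and these lift to a hemisphere.

Let $a_S=(e+n_S)/\sqrt2$, and let $\Gamma_S$ be the closed circular cone with axis $a_S$ and half-angle $1/10$. The axes make angles at least $1/(2\sqrt2)>1/5$, so distinct cones meet only at the origin. Define
$$K_S=\{(z,w):\ \|z\|\le4,\ \ w\in\Gamma_S,\ \ \|w\|\le1,\ \ 4\|w\|\le4-z_j\text{ for all }j\notin S\}.$$
These sets are convex, and any two meet in $\{(z,0):\|z\|\le4\}$. Each contains the ball of radius $1/25$ around $(0,a_S/2)$, so the class is $150$-thick.

Let $x_i=(4b_i,0)$, where $b_1,\dots,b_k$ is the standard basis of $\mathbb R^k$. Write $p=(z,w)=P_{K_S}(y_i)$.

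- If $i\in S$, the projection $(4b_i,P_{\Gamma_S}(e))$ of $y_i$ onto $\mathbb R^k\times\Gamma_S$ belongs to $K_S$, so it equals $p$. Then $\|p-x_i\|\ge\langle e,a_S\rangle=1/\sqrt2$, and $h_{K_S}(u_i)\le1/2$.
- If $i\notin S$, then (1) gives $\|p-x_i\|^2\le\|w\|\le(4-z_i)/4\le\|p-x_i\|/4$. Hence $h_{K_S}(u_i)\ge15/16$.

Take any distribution on these $k$ users. Let $\Delta_i$ be the empirical minus the true probability of user $i$, and let $S=\{i:\Delta_i<0\}$. Then
$$\sum_i\Delta_i\big(h_{K_S}(u_i)-h_{K_{[k]\setminus S}}(u_i)\big)\ge\frac7{16}\sum_i|\Delta_i|.$$
Uniform accuracy $\varepsilon$ therefore forces $\sum_i|\Delta_i|\le32\varepsilon/7$, and (F5) applies.

**(c)** Let $k=d-2$. Write $\mathbb R^d=\mathbb R^k\oplus\mathbb R^2$, with $e$ in the second summand. Let $D$ be the ball of radius $1/4$ about the origin in $\mathbb R^k$. Fix $\gamma\in\{2^{-7},2^{-8},\dots\}$.

*Users.* The shell $\{x\in\mathbb R^k:1/8\le\|x\|\le1/4\}$ contains a ball of radius $1/16$. By volume, it contains $320\gamma$-separated points $x_1,\dots,x_N$ with $N\ge(5120\gamma)^{-k}$. For $j\in\{0,1\}$ put
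$$p_i^j=\frac12\Big(\sin\varphi_i^j\,\frac{x_i}{\|x_i\|}+\cos\varphi_i^j\,e\Big),\qquad \tan\varphi_i^0=\|x_i\|,\qquad \sin\varphi_i^1=\sin\varphi_i^0+\frac{\gamma}{\|x_i\|}.$$
Both angles lie in $[0,\pi/6]$. We have
$$\|p_i^1-p_i^0\|\le5\gamma,\qquad \|p_i^0-x_i\|^2-\|p_i^1-x_i\|^2=\gamma.$$
Also $y_i=\lambda_ip_i^0$, where $\lambda_i=1/\langle p_i^0,e\rangle\in[2,3]$. This gives $\|y_i-y_l\|\le(3+9/2)\|p_i^0-p_l^0\|$, so $\|p_i^0-p_l^0\|\ge40\gamma$ for $i\ne l$.

*Flat regions.* For $S\subseteq[N]$, let $Q_S$ be the convex hull of $D$ and the points $p_i^{\mathbb I[i\in S]}$, $i\in[N]$. We claim that $y_i$ projects to $p=p_i^{\mathbb I[i\in S]}$.

Let $q$ be any other generator of $Q_S$. Then $\|q-p\|\ge30\gamma$. For $q\in D$ this holds because $\langle p,e\rangle\ge\sqrt3/4$, and for the other generators it follows from the separation above. Since $\|q\|\le\|p\|$, we have $\langle p,q-p\rangle\le-\|q-p\|^2/2$. Writing $y_i-p=(\lambda_i-1)p+\lambda_i(p_i^0-p)$ gives
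$$\langle y_i-p,q-p\rangle\le-\tfrac12\|q-p\|^2+15\gamma\|q-p\|\le0.$$
This proves the claim. Thus $h_{Q_S}(u_i)=\beta_i+\gamma\,\mathbb I[i\in S]$, where $\beta_i$ does not depend on $S$.

*Separating the regions.* Obtain $K_{\gamma,S}$ from $Q_S$ by rotating the summand $\mathbb R^2$ through an angle in $(0,\gamma/256]$. Use a different angle for each pair $(\gamma,S)$. Any two of the resulting regions meet exactly in $D$, so together they form a class $\mathcal F$ of VC dimension one.

The rotation fixes $x_i$, and its inverse moves $y_i$ by at most $\gamma/256$. Projections are $1$-Lipschitz, so by (1)
$$\big|h_{K_{\gamma,S}}(u_i)-\beta_i-\gamma\,\mathbb I[i\in S]\big|\le\gamma/128. \tag{9}$$

*Uniform convergence.* Given small $\varepsilon$, choose $\gamma\in[16\varepsilon,32\varepsilon)$, and let $\mathcal U$ be uniform on its $N$ users. Suppose $n\le N/2$, and let $S$ be the set of sampled users. By (9), $h_{K_{\gamma,S}}-h_{K_{\gamma,\emptyset}}$ has empirical mean at least $63\gamma/64$ and true mean at most $33\gamma/64$. One of the two functions therefore has error at least $15\gamma/64>\varepsilon$. So $n_{\mathcal F}>N/2$.

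*Arbitrary algorithms.* Make $N$ even by discarding a user if necessary, and pair up the users. Keep only the regions $K_{\gamma,S}$ for which $S$ consists of one user from each pair. Draw such a set $S^*$ uniformly, and let $\mathcal U$ be uniform on $S^*$.

With $n\le N/4$ samples, at least half of the pairs are unseen. Given the sample, the choice of $S^*$ in each unseen pair is uniform. The output $S$ of any algorithm thus misses, in expectation, at least a quarter of $S^*$. So with probability at least $1/7$ it misses at least an eighth. By (9), its value is then below that of $K_{\gamma,S^*}$ by at least $\gamma/8-\gamma/64>\varepsilon$. Some fixed $S^*$ attains this failure probability.

Both sample bounds are at least $(c_0/\varepsilon)^{d-2}$ for a suitable absolute $c_0$. ∎

### B.4 Proof of Proposition 1

*Proof.* Let $e=(0,1)$ and $c=1/2$. Choose radii $1/3=r_0<s_1<r_1<s_2<\dots<1/2$.

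For each $N\ge1$, take distinct points $x_1,\dots,x_N\in[1/8,1/4]\times\{0\}$ and put $p_i=s_Ny_i/\|y_i\|$. The vectors $p_i-x_i$ and $y_i-p_i$ are not parallel. So there is a unit vector $w_i\perp p_i-x_i$ with $\langle w_i,y_i-p_i\rangle>0$.

List the subsets of $[N]$ as $S_1,\dots,S_{2^N}$, and let $\eta>0$ be small in terms of $N$. Let $p_{i,j}$ lie on the ray from $x_i$ through $p_i+j\eta w_i$. Place it at distance $\|p_i-x_i\|-\eta^2$ from $x_i$ if $i\in S_j$, and at distance $\|p_i-x_i\|+\eta^2$ otherwise. Orthogonality gives $p_{i,j}=p_i+j\eta w_i+O_N(\eta^2)$. Define
$$K_{N,j}=\operatorname{conv}\big(B_{r_{N-1}}\cup\{p_{i,l}:i\le N,\ l\le j\}\big).$$
For small $\eta$ we have $K_{N,j}\subseteq B_{r_N}$. The regions for all $N$ and $j$ therefore form a chain under inclusion, which has VC dimension one.

We check that $\langle y_i-p_{i,j},q-p_{i,j}\rangle\le0$ for every generator $q$ of $K_{N,j}$ when $\eta$ is small.

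- For $q\in B_{r_{N-1}}$, and for $q=p_{i',l}$ with $i'\ne i$, the expression is uniformly negative at $\eta=0$.
- For $q=p_{i,l}$ with $l<j$, it equals $-(j-l)\eta\langle y_i-p_i,w_i\rangle+O_N(\eta^2)$, which is negative.

Thus $P_{K_{N,j}}(y_i)=p_{i,j}$. It follows that $h_{K_{N,j}}(u_i)\ge1-\|p_i-x_i\|^2$ exactly when $i\in S_j$. So the pseudo-dimension is at least $N$ for every $N$. ∎

### B.5 Proof of Proposition 2

*Proof.* The VC dimension of the class is $O(md\log(2m))$, and it has exactly this order for $d\ge4$ [7]. A shattered set can be scaled and translated into the set of ideal points, so (F5) gives the lower bound. For the upper bound, by Lemma 1 it suffices to prove
$$\log M(\alpha)\le Cmd\log(2m\rho/\alpha).$$

Let $K$ meet $\mathcal X$, and put $k=\min\{m,d\}$. Choose a $d\times k$ matrix $U$ with orthonormal columns whose span contains the normals of $K$. Then $K=\{z:U^\top z\in Q\}$ for a polyhedron $Q\subseteq\mathbb R^k$, and
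$$P_K(y)=y+U\big(P_Q(U^\top y)-U^\top y\big). \tag{10}$$
For users with $x\in K$ we have $P_K(y)\in B_\rho$. So we may intersect $Q$ with $[-\rho,\rho]^k$ without changing (10) for them. Now $Q$ is a polytope defined by at most $3m$ inequalities.

Apply (F3) in the affine hull of $Q$, of dimension $j\le k$. It gives $Q=q+AQ_0$, where $B_1\subseteq Q_0\subseteq B_k$ in $\mathbb R^j$ and $\|q\|,\|A\|\le k\rho$. If $j=0$, only $q$ is needed. Otherwise,
$$Q_0=\{z:G(z)\le1\},\qquad G(z)=\max_{i\le3m}\langle a_i,z\rangle,\qquad\|a_i\|\le1,$$
and $G(z)\ge\|z\|/k$.

Let $\eta=c_0\alpha^2/(k^2\rho)$. We round the parameters in three steps, measuring matrices in operator norm.

1. Round each $a_i$ within $\eta/k$. This changes $G$ by a factor in $[1-\eta,1+\eta]$, so $Q_0$ moves by at most $2k\eta$ in Hausdorff distance.
2. Round $q$ and $A$ within $\eta$. In total $Q$ has now moved by $O(k^2\rho\eta)$. By (4), the right side of (10) has moved by $O(\sqrt{k^2\rho\eta})$ for every user with $x\in K$.
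3. Round $U$ within $\eta$. This moves the right side of (10) by a further $O(k\rho\eta)$.

For small $c_0$ the total error is at most $\alpha$, so the rounded formula satisfies (5). By the volume bound for nets, the number of rounded parameter lists is at most
$$(k+1)\,(Ck/\eta)^{3mk}\,(Ck\rho/\eta)^{k+k^2}\,(C/\eta)^{dk}.$$
Since $k\le m$ and $k\le d$, its logarithm is $O(md\log(2m\rho/\alpha))$. ∎

## C Omitted Proofs in Section 5

### C.1 Proof of Theorem 3

*Proof.* In Max-Satisfy we are given $n$ equations $\langle a_i,\xi\rangle=b_i$ in $k$ rational unknowns, and we want to satisfy as many as possible. For every fixed $\gamma>0$, it has no polynomial-time $n^{1-\gamma}$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [8]. We may assume that the coefficients are integers and that some equation is solvable.

Let $\Lambda\ge1$ be an integer bounding the absolute values of the subdeterminants of $(A\,|\,b)$. Put $R=\Lambda+1$ and $q=(R^{n-i})_{i\le n}$. Let $\Lambda'\ge1$ be such a bound for $(A\,|\,q)$, and put $W=n\Lambda'$. Hadamard's inequality supplies values of polynomial bit length. In $\mathbb R^{k+1}$, let $e$ be the last basis vector, and create the users
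$$x_i=WR^i\,(k\Lambda a_i,\ b_i),\qquad c_i=1/2.$$

Suppose $s$ equations have a common solution. By Cramer's rule they have one with $\|\xi\|\le k\Lambda$. Let $g=\xi/(k\Lambda)$. The boundary of the halfspace $\{(z,t):t\le\langle g,z\rangle\}$ contains the corresponding $s$ users. Each of them has $h=1/(1+\|g\|^2)\ge1/2$, so the optimum is at least $s/2$.

Conversely, let a halfspace $K$ have total mitigation $V>0$. Let $I$ be the set of users with $x_i\in K$ and $y_i\notin K$. Only these users contribute, so $|I|\ge V$. Since $I$ is nonempty, $K$ has the form $\{(z,t):t\le\langle g,z\rangle+\beta\}$. With $\xi=k\Lambda g$ and $\tau=\beta/(WR^n)$, we obtain
$$|\langle a_i,\xi\rangle+\tau q_i-b_i|<1/W\qquad(i\in I).$$

By Cramer's rule, the left kernel of $(A_I\,|\,q_I)$ is spanned by integer vectors $\lambda$ with $\|\lambda\|_\infty\le\Lambda'$. For each of them, $\langle\lambda,b_I\rangle$ is an integer of absolute value below $n\Lambda'/W=1$, so it is zero. Hence $b_I=A_I\xi'+\tau'q_I$ for some $\xi'$ and $\tau'$.

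If $\tau'=0$, all the equations in $I$ have a common solution. Otherwise $q_I$ lies in the column span of $(A_I\,|\,b_I)$. A dependence among the rows of this matrix would give a nonzero integer vector $\lambda$ with $\|\lambda\|_\infty\le\Lambda$ and $\sum_{i\in I}\lambda_iR^{n-i}=0$. This is impossible, because the nonzero coefficient of the lowest power would be divisible by $R>\Lambda$. So the rows are independent, $A_I$ has rank at least $|I|-1$, and some $|I|-1$ of the equations have a common solution.

In either case, Gaussian elimination finds a solution to at least $\max\{|I|-1,1\}\ge V/2$ equations. An $n^{1-\gamma}$-approximation for the moderator would thus give a $4n^{1-\gamma}$-approximation for Max-Satisfy. Applying [8] with $\gamma/2$ completes the proof. ∎
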